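# Norm-Free Passive-Aggressive Algorithms for Non-Negative Regression and Matrix Completion

Claude

*Autonomous unpublished manuscript*

## Abstract

The non-negative passive-aggressive algorithm of Blondel, Kubo and Ueda has regret at most $\|w\|\sqrt{T\rho}$ after $T$ rounds, where $w$ is the competing weight vector and $\rho$ is the largest squared input norm. However, both quantities can be arbitrarily large, and for signed data no algorithm can dispense with them. In this paper, we show that non-negativity removes both. For $m$ features and targets in $[0,Y]$, we give a passive-aggressive update that takes $O(m)$ time and has regret $O(Y\sqrt{mT\ln(1+m)})$ against every non-negative vector, on every non-negative input sequence. We prove that this rate is optimal, find the leading constant of the minimax regret, and determine its order under any norm constraint. We also obtain, in polynomial time, $O(\sqrt T)$ regret against all non-negative factorizations of a given rank, with neither factor fixed or bounded.

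## 1 Introduction

Online non-negative regression is the basic step of many methods for non-negative matrix factorization (NMF). On round $t$, the learner receives an input $x_t\in\mathbf R_+^m$, predicts $\hat y_t$, and observes a target $y_t\in[0,Y]$. It pays $\ell_t=\ell(\hat y_t,y_t)$, where $\ell(p,y)=\max(|p-y|-\epsilon,0)$. For $w\in\mathbf R_+^m$, let
$$L(w)=\sum_{t=1}^T\ell(w\cdot x_t,y_t),\qquad \mathrm{Reg}(w)=\sum_{t=1}^T\ell_t-L(w).$$
The main theorem of Blondel et al. [2014] states that their NN-PA-I algorithm, started at zero with parameter $C$, satisfies
$$\mathrm{Reg}(w)\le\frac{\|w\|^2}{2C}+\frac{TC\rho}{2},\qquad \rho=\max_t\|x_t\|^2. \tag{1}$$
Their experiments suggest that non-negativity has a regularizing effect. However, Eq. (1) shows no such effect, since gradient descent has the same bound on signed data. Moreover, the inputs in NMF are themselves learned factors, whose scale is uncontrolled even when the ratings lie between 1 and 5.

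In this paper, we propose NN-PA-B, a *binned* passive-aggressive algorithm, and prove that
$$\mathrm{Reg}(w)\le\frac{8Y\|w\|_0\ln(1+4m)}{C}+3CTY, \tag{2}$$
where $\|w\|_0\le m$ counts the non-zero weights. The magnitudes of the weights and inputs no longer appear. Such guarantees are called *doubly uniform* [Gaillard et al., 2019]. For signed data they are impossible as soon as $m\ge2$, as Chen et al. [2026] showed for the square loss. We show that Eq. (2), once tuned, is optimal up to a constant factor, including its logarithm.

NN-PA-B keeps one weight for each feature and each order of magnitude. We call a pair $c=(j,k)\in\{1,\dots,m\}\times\mathbf Z$ a *cell* of *row* $j$, and a non-negative vector indexed by cells a *table*. An input $x$ is represented by the table
$$\phi(x)_{j,k}=\begin{cases}x_j2^{-k}&\text{if }2^{k-1}<x_j\le2^k,\\0&\text{otherwise.}\end{cases}$$
It has at most $m$ non-zero entries, all in $(1/2,1]$. We write $\phi_t=\phi(x_t)$ and say that round $t$ *visits* $c$ if $\phi_{t,c}>0$. The algorithm predicts $\hat y_t=v_t\cdot\phi_t$ and then solves
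$$v_{t+1}=\operatorname*{argmin}_{v\ge0}\ \frac12\sum_c\frac{(v_c-v_{t,c})^2}{v_{t,c}+\nu}+C\,\ell(v\cdot\phi_t,y_t). \tag{3}$$
Unless stated otherwise, $v_1=0$ and $\nu=Y/m$. Intuitively, Eq. (3) is the NN-PA-I problem in a metric that lets large weights move faster than small ones.

## 2 Solving the optimization problem

This section reduces Eq. (3) to the choice of one step size. Let $N_t=\sum_c(v_{t,c}+\nu)\phi_{t,c}^2$.

**Lemma 1** *The solution of Eq. (3) is*
$$v_{t+1,c}=\max\big(v_{t,c}+\kappa_t(v_{t,c}+\nu)\phi_{t,c},\,0\big), \tag{4}$$
*where $\kappa_t=0$ if $\ell_t=0$ or $x_t=0$, and otherwise*
$$\operatorname{sign}\kappa_t=\operatorname{sign}(y_t-\hat y_t),\qquad \min(C,\ell_t/N_t)\le|\kappa_t|\le C. \tag{5}$$

*Proof.* If $\ell_t=0$ or $x_t=0$, then $v_t$ is optimal. Otherwise, the optimality conditions give Eq. (4), where $-\kappa_t/C$ is a subgradient of $\ell(\cdot,y_t)$ at $p=v_{t+1}\cdot\phi_t$. Hence $|\kappa_t|\le C$, and $\kappa_t\ne0$ because $\ell_t>0$. If $\kappa_t>0$ then $\hat y_t\le p\le y_t$, and the inequalities are reversed if $\kappa_t<0$. This gives the sign. If $|\kappa_t|<C$, then $\ell(p,y_t)=0$, so $\ell_t\le|p-\hat y_t|\le|\kappa_t|N_t$. □

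Our analysis uses only the conclusion of Lemma 1. Following Blondel et al. [2014], we may therefore use an *approximate* update, which takes the smallest step allowed by Eq. (5).

**Algorithm 1** NN-PA-B, approximate update

1. Compute $\phi_t$ and predict $\hat y_t=v_t\cdot\phi_t$.
2. Observe $y_t$. If $\ell_t=0$ or $x_t=0$, set $v_{t+1}=v_t$.
3. Otherwise, apply Eq. (4) with $\kappa_t=\operatorname{sign}(y_t-\hat y_t)\min(C,\ell_t/N_t)$.

A round takes $O(m)$ arithmetic operations, exponent extractions and table look-ups. Only visited cells are stored. The algorithm may also be *clipped*, that is, report $\min(\hat y_t,Y)$ while updating as before. Clipping never increases the loss.

## 3 Bounded and unbounded competitors

Every non-negative vector, however large, is dominated by a table of small total mass.

**Lemma 2** *Given $w\in\mathbf R_+^m$, let $z_{j,k}=w_j2^k$ if $w_j2^k\le4Y$, and $z_{j,k}=0$ otherwise. Then*
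$$|z\cdot\phi(x)-y|\le|w\cdot x-y|\qquad\text{for all }x\in\mathbf R_+^m,\ y\in[0,Y].$$
*If $w_j>0$, the non-zero entries of row $j$ are $\zeta_j,\zeta_j/2,\zeta_j/4,\dots$ for some $\zeta_j\le4Y$. In particular, $\sum_cz_c\le8Y\|w\|_0$.*

*Proof.* The number $z\cdot\phi(x)$ is obtained from $\sum_jw_jx_j$ by deleting some terms, so it lies in $[0,w\cdot x]$. If no term is deleted, the two predictions agree. A deleted term satisfies $w_jx_j>w_j2^{k-1}>2Y$. In that case $w\cdot x>2y$, so $w\cdot x$ is the point of $[0,w\cdot x]$ farthest from $y$. The description of the rows is immediate. □

The proof needs both sign constraints, which ensure that a large term cannot be cancelled by another one.

We make two reductions. First, we assume $\epsilon\le Y$, since otherwise the initial table $0$ never suffers a loss. Second, if $L(w)>L(0)$ then $\mathrm{Reg}(w)<\mathrm{Reg}(0)$, so it suffices to prove our upper bounds when $L(w)\le L(0)$. For such a $w$, put $\ell_t^*=\ell(z\cdot\phi_t,y_t)$. Lemma 2 and the inequality $y_t+\epsilon+\ell(0,y_t)\le2Y$ give
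$$\sum_tz\cdot\phi_t\le\sum_t(y_t+\epsilon+\ell_t^*)\le2TY. \tag{6}$$

## 4 Regret analysis

We now state the main result. All remaining proofs are in the supplementary material.

**Theorem 1** *Let $x_1,\dots,x_T\in\mathbf R_+^m$, $y_1,\dots,y_T\in[0,Y]$ and $0<C\le1/2$. With exact or approximate updates, NN-PA-B satisfies Eq. (2) for every $w\in\mathbf R_+^m$.*

*In particular, fix $1\le s\le m$ and take $C=\min\{1/2,\sqrt{8s\ln(1+4m)/(3T)}\}$. Then the clipped algorithm satisfies*
$$\mathrm{Reg}(w)\le10\,Y\sqrt{sT\ln(1+4m)}\qquad\text{whenever }\|w\|_0\le s. \tag{7}$$

The proof tracks a relative entropy between $v_t$ and the table of Lemma 2. The choice $s=m$ covers the whole orthant.

The first corollary shows that $Y$ and $T$ need not be known, so Theorem 1 requires no assumption beyond those of Eq. (1). It also shows that the guarantee in Eq. (1) need not be given up.

**Corollary 1** *Each of the following is achieved by a deterministic algorithm with $O(m)$ time per round.*

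*(a) Without any parameter, and for every $T$ and $w\in\mathbf R_+^m$,*
$$\mathrm{Reg}(w)\le140\,\big(\max_{t\le T}y_t\big)\sqrt{mT\ln(1+4m)}.$$

*(b) Given $Y$, $0<C\le1/2$, $C'>0$ and $\delta>0$, for every $w\in\mathbf R_+^m$,*
$$\mathrm{Reg}(w)\le\min\left\{\frac{\|w\|^2}{2C'}+\frac{TC'\rho}{2}+\frac{Y\delta}{C},\ \ \frac{8Y\|w\|_0\ln(1+4m)+Y\ln(1+1/\delta)}{C}+4CTY\right\}.$$

For example, take $\delta=(1+4m)^{-m}$, and $C$ as in Theorem 1 with $s=m$. Then (b) keeps the order of Eq. (2), while exceeding Eq. (1) by only $O(Y\sqrt T(1+4m)^{-m})$.

We next consider the completion of an $n\times d$ matrix. On round $t$, the learner receives a position $(u_t,i_t)$ and predicts its rating $y_t\in[0,Y]$. Competitors are products $PQ$, with $P\in\mathbf R_+^{n\times m}$ and $Q\in\mathbf R_+^{m\times d}$. If $Q$ is fixed, as in Corollary 1 of Blondel et al. [2014], we run one copy of NN-PA-B per row of $P$. Summing Eq. (2) bounds the regret by $8Y\|P\|_0\ln(1+4m)/C+3CTY$. A variant of Lemma 2 also lets us compete when $Q$ is unknown.

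**Theorem 2** *Given $m$, $T$ and $Y$, there is a deterministic polynomial-time algorithm such that, for every sequence of positions and ratings,*
$$\sum_{t=1}^T\ell(\hat y_t,y_t)-\inf_{P\ge0,\;Q\ge0}\ \sum_{t=1}^T\ell\big((PQ)_{u_t,i_t},y_t\big)\le3Ym\sqrt{(n+d)T}.$$

No bound is imposed on $P$, $Q$ or $PQ$. The algorithm solves a convex problem over $(n+d)\times(n+d)$ matrices on each round, and it does not output a factorization. For fixed $m$, $\epsilon=0$ and $T\ge n+d$, its rate is optimal (see Section E).

## 5 Optimality results

The *minimax regret* is the smallest worst-case expected regret of any algorithm, possibly randomized, that knows the parameters of the problem. Constants hidden in $O$, $\Omega$ and $\Theta$ are absolute.

### 5.1 The leading constant

Let $V_s$ be the minimax regret against $\{w\in\mathbf R_+^m:\|w\|_0\le s\}$ over all non-negative inputs.

**Theorem 3** *Let $0\le\epsilon<Y/2$. For all $T$ and $1\le s\le m$,*
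$$V_s\le(Y-2\epsilon)\sqrt{\tfrac12\,sT\ln m}+O(Y\sqrt{sT}).$$
*If $Y$ and $\epsilon$ are fixed, $m\to\infty$ and $T/(s\ln m)\to\infty$, then, uniformly in $s$,*
$$V_s=(1+o(1))\,(Y-2\epsilon)\sqrt{\tfrac12\,sT\ln m}.$$

The logarithm persists at $s=m$, where there is no support to select. The reason is that unbounded weights can encode an ordering of the features, and there are $m!$ orderings. The algorithm attaining the exact constant takes time exponential in $s$. NN-PA-B attains the rate.

### 5.2 Comparison with norm-dependent bounds

Let $V(B)$ be the minimax regret when $\|x_t\|^2\le\rho$ and the non-negative competitors satisfy $\|w\|\sqrt\rho\le B$. Tuning Eq. (1) gives $V(B)\le B\sqrt T$.

**Theorem 4** *Let $\epsilon=0$. For all $m,T\ge1$ and $B,Y>0$,*
$$V(B)=\Theta\Big(\min\Big\{YT,\ B\sqrt T,\ Y\sqrt{mT\ln(2+\Lambda)}\Big\}\Big),\qquad\Lambda=\min\Big\{m,\ \ln\Big(1+\frac{B^2}{mY^2}\Big)\Big\}.$$

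Thus, for large $T$, Eq. (1) has the right order only while $B=O(Y\sqrt m)$. Beyond that point the minimax regret grows like $\sqrt{\ln\ln(B/(Y\sqrt m))}$, and it eventually stops growing.

### 5.3 Role of the assumptions

**Proposition 1** *Let $\epsilon=0$, and impose no norm constraint.*

*(a) If either the inputs or the competitors may have negative entries, the minimax regret is at least $YT/2$, already for $m=2$.*

*(b) A deterministic algorithm that predicts $w_t\cdot x_t$, with $w_t\ge0$ chosen before $x_t$ is seen, has worst-case regret at least $YT$, already for $m=1$.*

By (b), no analysis or tuning of NN-PA-I itself could yield Eq. (7).

## 6 Related work

### 6.1 Passive-aggressive and multiplicative algorithms

Passive-aggressive updates are due to Crammer et al. [2006]. Later work sharpened their analysis for slowly varying losses [Campolongo and Orabona, 2020] and removed the need to know $\|w\|$ [Chen et al., 2022]. In the worst case, these bounds still grow with the size of the competitor or of the domain.

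The update in Eq. (4) combines known devices: unnormalized exponentiated gradient [Kivinen and Warmuth, 1997], the linear multiplicative step of Prod [Cesa-Bianchi et al., 2007], and a floor on the weights [Auer and Warmuth, 1998]. Lemma 3 below is the standard analysis of such updates. The new ingredient is Lemma 2, which lets them compete with unbounded vectors on unbounded inputs. Corollary 1(b) uses the mixing rule of Sani et al. [2014].

### 6.2 Scale-invariant and uniform regret

Scale-invariant algorithms [Ross et al., 2013, Kempka et al., 2019, Mhammedi and Koolen, 2020] are the closest methods for our loss. The last two papers bound the regret by $\sum_j|w_j|(\sum_tx_{t,j}^2)^{1/2}$, up to logarithmic factors. For non-negative data with all $w\cdot x_t\le Y$, this is at most $Y\sqrt{mT}$ times factors logarithmic in $T$. However, one outlier can make it linear in $T$. For instance, take $m=1$, $\epsilon=0$, all targets equal to 1, and all inputs equal to 1 except $x_1=T/2$. The best weight is $w=1$, and the expression exceeds $T/2$. Theorem 1 gives $O(\sqrt T)$.

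Gaillard et al. [2019] asked for doubly uniform bounds under the square loss. Chen et al. [2026] obtained one in dimension one and ruled out sublinear regret in higher dimension. They recovered it under a smoothness condition on the input distributions. Proposition 1(a) is the elementary absolute-loss counterpart of their negative result. Theorem 1 holds in every dimension, with no distributional condition. In batch least squares, Slawski and Hein [2013] established a regularizing effect of non-negativity under conditions on the design.

The upper bound in Theorem 3 aggregates gradient-based learners, as in Gaillard and Gerchinovitz [2015], and adds predictions, as in Cutkosky [2019]. Each stage of our lower bound is the random-experts construction of Cesa-Bianchi et al. [1997].

### 6.3 Online matrix completion

Hazan et al. [2012] compete with matrices having bounded entries and bounded max-norm or trace norm. When every entry of $PQ$, observed or not, is at most $Y$, max-norm methods give a better dependence on the rank than Theorem 2, namely $\sqrt m$. They give no uniform guarantee over all non-negative factorizations. We reduce that problem to a bounded one, which we solve with the log-determinant regularizer of Christiano [2014] and Moridomi et al. [2018].

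## 7 Conclusion

We showed that non-negativity can replace norm constraints in online regression, at no increase in the order of the time per round. We determined the minimax regret with and without such constraints, and extended the norm-free guarantee to both factors of an NMF. Two questions remain open: whether the constant of Theorem 3 can be attained efficiently, and whether the factor $m$ in Theorem 2 can be reduced in polynomial time.

## References

P. Auer and M. Warmuth. Tracking the best disjunction. *Machine Learning*, 1998.

M. Blondel, Y. Kubo, and N. Ueda. Online passive-aggressive algorithms for non-negative matrix factorization and completion. In *AISTATS*, 2014.

N. Campolongo and F. Orabona. Temporal variability in implicit online learning. In *NeurIPS*, 2020.

N. Cesa-Bianchi, Y. Freund, D. Haussler, D. Helmbold, R. Schapire, and M. Warmuth. How to use expert advice. *Journal of the ACM*, 1997.

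N. Cesa-Bianchi and G. Lugosi. *Prediction, Learning, and Games*. Cambridge University Press, 2006.

N. Cesa-Bianchi, Y. Mansour, and G. Stoltz. Improved second-order bounds for prediction with expert advice. *Machine Learning*, 2007.

F. Chen, J. Qian, A. Rakhlin, and N. Zhivotovskiy. Self-normalized martingales and uniform regret bounds for linear regression. arXiv:2605.01628, 2026.

K. Chen, A. Cutkosky, and F. Orabona. Implicit parameter-free online learning with truncated linear models. In *ALT*, 2022.

P. Christiano. Online local learning via semidefinite programming. In *STOC*, 2014.

K. Crammer, O. Dekel, J. Keshet, S. Shalev-Shwartz, and Y. Singer. Online passive-aggressive algorithms. *JMLR*, 2006.

A. Cutkosky. Combining online learning guarantees. In *COLT*, 2019.

A. Dembo and O. Zeitouni. *Large Deviations Techniques and Applications*. Springer, 2nd edition, 1998.

P. Gaillard and S. Gerchinovitz. A chaining algorithm for online nonparametric regression. In *COLT*, 2015.

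P. Gaillard, S. Gerchinovitz, M. Huard, and G. Stoltz. Uniform regret bounds over $\mathbf R^d$ for the sequential linear regression problem with the square loss. In *ALT*, 2019.

E. Hazan, S. Kale, and S. Shalev-Shwartz. Near-optimal algorithms for online matrix prediction. In *COLT*, 2012.

M. Kempka, W. Kotłowski, and M. Warmuth. Adaptive scale-invariant online algorithms for learning linear models. In *ICML*, 2019.

J. Kivinen and M. Warmuth. Exponentiated gradient versus gradient descent for linear predictors. *Information and Computation*, 1997.

Z. Mhammedi and W. Koolen. Lipschitz and comparator-norm adaptivity in online learning. In *COLT*, 2020.

K. Moridomi, K. Hatano, and E. Takimoto. Online linear optimization with the log-determinant regularizer. *IEICE Transactions on Information and Systems*, 2018.

S. Ross, P. Mineiro, and J. Langford. Normalized online learning. In *UAI*, 2013.

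A. Sani, G. Neu, and A. Lazaric. Exploiting easy data in online optimization. In *NIPS*, 2014.

M. Slawski and M. Hein. Non-negative least squares for high-dimensional linear models: consistency and sparse recovery without regularization. *Electronic Journal of Statistics*, 2013.

## Supplementary material

### A Proof of Theorem 1

For later use, we allow any $\nu\ge0$ and any initial table with $v_{1,c}+\nu>0$ for all $c$. Eq. (4) preserves this property when $|\kappa_t|\le1/2$. With $0\ln0=0$, define
$$D(z,v)=\sum_c\Big[(z_c+\nu)\ln\frac{z_c+\nu}{v_c+\nu}-z_c+v_c\Big]\ge0,\qquad\Delta_t=D(z,v_t)-D(z,v_{t+1}).$$
In every application $D(z,v_1)$ is finite, and a round changes finitely many terms.

**Lemma 3** *Let $z$ be a table, let $\phi_t$ have at most $m$ non-zero entries, all in $[0,1]$, and let $|\kappa_t|\le1/2$. Then Eq. (4) gives*
$$\Delta_t\ge\kappa_t(z-v_t)\cdot\phi_t-\kappa_t^2(z\cdot\phi_t+m\nu).$$

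*Proof.* Fix a cell, and put $a=v_{t,c}+\nu$, $b=z_c+\nu$ and $r=\kappa_t\phi_{t,c}$. The update replaces $a$ by $\max(a(1+r),\nu)$. Since $\nu\le b$ and $a'\mapsto a'-b\ln a'$ decreases on $(0,b]$, taking the maximum cannot increase the divergence. The cell therefore contributes to $\Delta_t$ at least
$$b\ln(1+r)-ar\ge(b-a)r-br^2,$$
where we used $\ln(1+r)\ge r-r^2$ for $r\ge-1/2$. Sum over cells and use $\phi_{t,c}^2\le\phi_{t,c}$. □

**Lemma 4** *Let $0<C\le1/2$, and let the steps be as in Lemma 1. If $L(w)\le L(0)$ and $z$ is the table of Lemma 2, then*
$$\mathrm{Reg}(w)\le D(z,v_1)/C+CT(2Y+m\nu).$$

*Proof.* Let $H_t=y_t+\epsilon+\ell_t^*+m\nu$, so that $z\cdot\phi_t+m\nu\le H_t$. We claim that
$$\ell_t-\ell_t^*\le\Delta_t/C+CH_t. \tag{8}$$
If $\kappa_t=0$, then $\Delta_t=0$ and $\ell_t\le\ell_t^*$, so the claim holds.

Otherwise, let $\lambda=|\kappa_t|/C\in(0,1]$. Convexity of the loss gives $\ell_t-\ell_t^*\le\operatorname{sign}(\kappa_t)(z-v_t)\cdot\phi_t$. By Lemma 3,
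$$\lambda(\ell_t-\ell_t^*)\le\Delta_t/C+\lambda^2CH_t.$$
This proves the claim if $\lambda=1$. If $\lambda<1$, Eq. (5) gives $\ell_t\le\lambda CN_t\le N_t/2$. We also have $N_t\le\hat y_t+m\nu\le H_t+\ell_t$, and hence $N_t\le2H_t$. Therefore
$$(1-\lambda)(\ell_t-\ell_t^*)\le2\lambda(1-\lambda)CH_t.$$
Adding the last two displays proves Eq. (8), because $\lambda^2+2\lambda(1-\lambda)\le1$.

Finally, sum Eq. (8) over $t$, and use $\sum_t\ell_t^*\le L(w)$ and Eq. (6). □

Now take $v_1=0$ and $\nu=Y/m$. Since $\nu\ln(1+z_c/\nu)\le z_c$, Lemma 2 gives
$$D(z,0)\le\sum_cz_c\ln(1+z_c/\nu)\le8Y\|w\|_0\ln(1+4m). \tag{9}$$
Together with Lemma 4, this proves Eq. (2).

For Eq. (7), let $\Gamma=s\ln(1+4m)$. If $C<1/2$, the right-hand side of Eq. (2) is at most $2\sqrt{24}\,Y\sqrt{\Gamma T}$. Otherwise $T\le32\Gamma/3$, and the clipped loss is at most $YT\le4Y\sqrt{\Gamma T}$. □

### B Proof of Corollary 1

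**(a)** Let $\Gamma=m\ln(1+4m)$. We run the clipped algorithm with $s=m$, a guessed range $\bar Y$ and a guessed horizon $\bar T$. Initially $\bar Y=0$, and we predict 0 while this remains so. Before rounds $t=1,2,4,\dots$, we restart with $\bar T=t$. After any round with $y_t>\bar Y$, we restart with $\bar Y=2y_t$.

Let $Y=\max_ty_t$. A round with $y_t>\bar Y$ costs at most $y_t$, and such targets more than double each time. These rounds thus cost at most $2Y$ in total, and the values of $\bar Y$ sum to at most $4Y$. The values of $\sqrt{\bar T}$ sum to at most $3.42\sqrt T$.

The other rounds form at most one run for each pair $(\bar Y,\bar T)$. By Theorem 1, such a run has regret at most $10\bar Y\sqrt{\Gamma\bar T}$. The total is at most $137Y\sqrt{\Gamma T}+2Y\le140Y\sqrt{\Gamma T}$.

**(b)** Let $p_t$ and $p_t'$ be the clipped predictions of NN-PA-B with parameter $C$ and of NN-PA-I with parameter $C'$, both with approximate updates. Set
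$$g_t=\frac{\ell(p_t',y_t)-\ell(p_t,y_t)}{Y}\in[-1,1],\qquad\omega_1=\delta,\qquad\omega_{t+1}=\omega_t(1+Cg_t).$$
We predict $\lambda_tp_t+(1-\lambda_t)p_t'$, where $\lambda_t=\omega_t/(1+\omega_t)$. By convexity, our loss is at most $\sum_t\ell(p_t',y_t)-Y\sum_t\lambda_tg_t$. Since $1+\omega_{t+1}=(1+\omega_t)(1+C\lambda_tg_t)$,
$$C\sum_t\lambda_tg_t\ge\ln\frac{1+\omega_{T+1}}{1+\delta}\ge\max\Big\{-\delta,\ \ C\sum_tg_t-C^2T-\ln(1+1/\delta)\Big\}.$$
The two terms of the maximum, combined with Eq. (1) and Eq. (2) respectively, give the two bounds. □

### C Proof of Theorem 2

Let $\mathcal K$ be the set of positive semidefinite matrices with diagonal entries at most 1, indexed by the disjoint union of the $n$ rows and $d$ columns.

**Lemma 5** *For all $P,Q\ge0$, there is $X\in\mathcal K$ such that $|mYX_{u,i}-y|\le|(PQ)_{u,i}-y|$ for all $u$, $i$ and $y\in[0,Y]$.*

*Proof.* By rescaling, take $Y=1$. Let $\psi(a)=\min(a,1/a)=e^{-|\ln a|}$ for $a>0$, and $\psi(0)=0$. Fix $(u,i)$, and put $a_j=P_{u,j}Q_{j,i}$, $a=\sum_ja_j$ and $f=\sum_j\psi(a_j)$.

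If every $a_j\le1$, then $f=a$. If some $a_j>1$, then $f-y\le a-y$ and
$$y-f\le1-1/a_j\le a_j-1\le a-y.$$
In both cases, $|f-y|\le|a-y|$.

It remains to write $f$ as $mX_{u,i}$. For each $j$, attach the number $\ln P_{u,j}$ to row $u$ and the number $-\ln Q_{j,i}$ to column $i$. Represent a number $\alpha$ by the function $\theta\mapsto\sqrt2\,e^{\alpha-\theta}\mathbf 1[\theta\ge\alpha]$ in $L^2(\mathbf R)$, and represent zero entries of $P$ or $Q$ by the zero function. The functions representing $\alpha$ and $\beta$ have inner product $e^{-|\alpha-\beta|}$. Their Gram matrix $X^{(j)}$ thus lies in $\mathcal K$ and satisfies $X^{(j)}_{u,i}=\psi(P_{u,j}Q_{j,i})$. Take $X=\frac1m\sum_jX^{(j)}$. □

Let $-g_t\in[-1,1]$ be a subgradient of $\ell(\cdot,y_t)$ at $\hat y_t$, and write $X[t]=X_{u_t,i_t}$. The algorithm predicts $\hat y_t=mYX_t[t]$, where $X_t$ maximizes over $\mathcal K$ the concave function
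$$F_t(X)=\ln\det(I+X)+\eta\sum_{t'<t}g_{t'}X[t'].$$

Let $M=I+X$ with $X\in\mathcal K$. The second derivative of $F_t$ in a symmetric direction $E$ is $-\|M^{-1/2}EM^{-1/2}\|_F^2$. Moreover,
$$|E_{u,i}|\le\sqrt{M_{u,u}M_{i,i}}\;\|M^{-1/2}EM^{-1/2}\|_F\le2\|M^{-1/2}EM^{-1/2}\|_F.$$
By optimality of $X_t$, it follows that
$$F_t(X)\le F_t(X_t)-(X[t]-X_t[t])^2/8\qquad\text{for all }X\in\mathcal K. \tag{10}$$
Since $\eta|r|-r^2/8\le2\eta^2$ for all $r$, we get $F_{t+1}(X_{t+1})\le F_t(X_t)+\eta g_tX_t[t]+2\eta^2$. On $\mathcal K$ we have $0\le\ln\det(I+X)\le(n+d)\ln2$, by Hadamard's inequality. Summing over $t$, with $\eta=\sqrt{(n+d)\ln2/(2T)}$, gives
$$\sum_tg_t(X[t]-X_t[t])\le\frac{(n+d)\ln2}{\eta}+2\eta T\le2.4\sqrt{(n+d)T}.$$
By convexity of the loss and Lemma 5, the regret is at most $mY$ times this bound.

The ellipsoid method maximizes $F_t$ to within $1/(32T)$ in polynomial time. By Eq. (10), the resulting entry is within $1/(2\sqrt T)$ of $X_t[t]$. The last display holds for every sequence $g_t\in[-1,1]$, so approximate maximization adds at most $mY\sqrt T/2$ to the regret. □

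### D Proof of Theorem 3

By rescaling, we take $Y=1$ in the rest of the paper.

#### D.1 Upper bound

We first record a consequence of Lemma 3. Suppose that we know numbers $A$ and $A'$ with $D(z,v_1)\le A$ and $\sum_t(z\cdot\phi_t+m\nu)\le A'$. Then there is a learner which predicts $p_t$, subsequently receives any $g_t\in[-1,1]$, and guarantees
$$\sum_tg_t(z\cdot\phi_t-p_t)\le2\sqrt{AA'}. \tag{11}$$
If $A'\ge4A$, it predicts $v_t\cdot\phi_t$ and applies Eq. (4) with $\kappa_t=g_t\sqrt{A/A'}$. Otherwise it predicts 0, and the left-hand side is at most $A'\le2\sqrt{AA'}$.

**Splitting the competitor.** Let $h=\lceil\log_2\ln(1+4m)\rceil\ge1$ and $K=2^h$. Fix $w$ with $\|w\|_0\le s$ and $L(w)\le L(0)$, and let $z$ be its table. The cell holding $\zeta_j2^{-i}$ is said to have *depth* $i$. Write $z=z^{\rm top}+z^{\rm low}$, where $z^{\rm top}$ retains the cells of depth less than $h$.

A visit is *early* if it is among the first $\lfloor T/(sK)\rfloor$ visits to its cell, and *late* otherwise. This splits $\phi_t=\phi_t^{\rm early}+\phi_t^{\rm late}$, and the split is known before predicting. In each row, fewer than $sK$ cells ever receive a late visit. We have
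$$z\cdot\phi_t=z^{\rm low}\cdot\phi_t+z^{\rm top}\cdot\phi_t^{\rm early}+z^{\rm top}\cdot\phi_t^{\rm late},$$
and we assign one learner to each term.

**First learner.** It uses $\phi_t$, with $v_1=0$ and $\nu=1/m$. The mass of $z^{\rm low}$ is at most $8s/K$, and $K\ge\ln(1+4m)$. By Eq. (6) and the first inequality of Eq. (9), we may take $A=8s$ and $A'=3T$.

**Second learner.** It uses $\phi_t^{\rm early}$, with $v_1=0$ and $\nu=1/(mK)$. We have $D(z^{\rm top},0)\le8s\ln(1+4mK)\le16sK$ and $\sum_tz^{\rm top}\cdot\phi_t^{\rm early}\le8s\cdot T/(sK)$. We may thus take $A=16sK$ and $A'=9T/K$.

**Third learner.** This learner depends on a *guess*, which is a set of at most $s$ triples $(j,b,i)$ with distinct rows $j$, $1\le b\le sK$ and $0\le i<h$. A triple asserts that the $b$-th cell of row $j$ to receive a late visit has depth $i$. When that cell, say $(j,k)$, receives its first late visit, the learner *opens* the cells $(j,k+i-i')$ for $0\le i'<h$, with weights $4\cdot2^{-i'}$. It does so before predicting. It uses $\nu=0$ and the restriction of $\phi_t^{\rm late}$ to open cells.

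Consider the following guess. In each row where some top cell receives a late visit, it names the first such cell and its true depth. This guess opens only top cells, and every top cell is open by the time of its first late visit. For the analysis, we regard the cells that are eventually opened as present from round 1, with zero features until then. Their initial weights are at least the corresponding entries of $z$, so the divergence on these cells is at most their total initial weight. We may therefore take $A=8s$ and, by Eq. (6), $A'=2T$.

**Aggregation.** For each guess, an expert runs its own three learners and predicts the sum of their predictions. It passes to all three the same $g_t$, the negative of a subgradient of the loss at this sum. By convexity, Lemma 2 and Eq. (11), the expert with the guess above has regret at most
$$(2\sqrt{24}+24+8)\sqrt{sT}\le42\sqrt{sT}.$$
We project the experts' reported predictions onto $[\epsilon,1-\epsilon]$. This does not increase their losses, since $y_t\in[0,1]$.

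There are at most $\sum_{i\le s}\binom{msKh}{i}\le(emKh)^s$ experts. For $N$ experts and a convex loss with range of length $b$, exponentially weighted averaging has regret at most $b\sqrt{(T/2)\ln N}$ [Cesa-Bianchi and Lugosi, 2006, Theorem 2.2]. Here we may take $b=1-2\epsilon$, so
$$V_s\le(1-2\epsilon)\sqrt{\tfrac12\,sT\ln(emKh)}+42\sqrt{sT}.$$
Since $\ln(eKh)=O(1+\sqrt{\ln m})$, we have $\sqrt{\ln(emKh)}\le\sqrt{\ln m}+O(1)$. This proves the upper bound.

#### D.2 Lower bound

Let $W_\tau$ be a sum of $\tau$ independent uniform signs, and let $M(k,\tau)$ be the expected maximum of $k$ independent copies of $W_\tau/2$. We need two standard estimates.

**Lemma 6** *(a) If $k\to\infty$ and $\tau/\ln k\to\infty$, then $M(k,\tau)\ge(1-o(1))\sqrt{(\tau/2)\ln k}$.*

*(b) For all $k\ge2$ and $\tau\ge1$, $M(k,\tau)=\Omega(\min\{\tau,\sqrt{\tau\ln k}\})$.*

*Proof.* The moderate deviation principle [Dembo and Zeitouni, 1998, Theorem 3.7.1] gives $\ln\Pr(W_\tau\ge a\sqrt\tau)=-(1+o(1))a^2/2$ when $a\to\infty$ and $a=o(\sqrt\tau)$. Take $a=\sqrt{2(1-\delta)\ln k}$ with $\delta\in(0,1)$ fixed. The maximum of $k$ copies of $W_\tau$ is then at least $a\sqrt\tau$ with probability tending to one. Its negative part has expectation at most $\sqrt\tau$. Letting $\delta\to0$ proves (a).

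By (a), there is a constant $k_0\ge2$ such that $M(k,\tau)\ge\frac12\sqrt{\tau\ln k}$ whenever $k_0\le k\le e^{\tau/k_0}$. Let $k'=\min(k,\lfloor e^{\tau/k_0}\rfloor)$. If $k'\ge k_0$, then (b) follows from $M(k,\tau)\ge M(k',\tau)$. Otherwise $\min(\tau,\ln k)=O(1)$, and we use $M(k,\tau)\ge M(2,\tau)=\frac14\mathbb E|W_{2\tau}|=\Omega(\sqrt\tau)$. □

**The construction.** It uses $k$ features, $S\le k$ stages of $\tau$ rounds each, and a ratio $\gamma\in(0,1)$. Draw independent uniform signs $\sigma_t$ and independent $\xi_{t,j}$ uniform on $\{\epsilon,1-\epsilon\}$. Let $J_1=\{1,\dots,k\}$. On round $t$ of stage $i$, set
$$x_{t,j}=\gamma^{S-i}\,\xi_{t,j}\,\mathbf 1[j\in J_i],\qquad y_t=(1+\sigma_t)/2.$$
At the end of the stage, let $j_i\in J_i$ maximize $Z_{i,j}=\sum_{t\in\text{stage }i}\sigma_t(\xi_{t,j}-\frac12)$, and put $J_{i+1}=J_i\setminus\{j_i\}$. The set $J_i$ depends only on earlier stages, so
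$$\mathbb EZ_{i,j_i}=(1-2\epsilon)M(k-i+1,\tau).$$
The competitor has $w_{j_i}=\gamma^{i-S}$ for $i\le S$, and all other weights zero. During stage $i$,
$$w\cdot x_t=\sum_{l=i}^S\gamma^{\,l-i}\,\xi_{t,j_l}. \tag{12}$$
Here and below, unused rounds are filled with $(x_t,y_t)=(0,0)$.

**Its regret.** During the stages, $y_t$ is independent of $x_t$ and of the past. Also, $\ell(p,0)+\ell(p,1)\ge1-2\epsilon$ for all $p$. Every algorithm therefore has expected loss at least $\frac12-\epsilon$ on each such round. On the other hand,
$$\ell(\xi_{t,j},y_t)=\tfrac12-\epsilon-\sigma_t(\xi_{t,j}-\tfrac12),$$
and the prediction in Eq. (12) is within $\gamma/(1-\gamma)$ of $\xi_{t,j_i}$. Taking $k=m$, $S=s$ and $\tau=\lfloor T/s\rfloor$, and letting $\gamma\to0$, we obtain
$$V_s\ge(1-2\epsilon)\sum_{i=1}^sM(m-i+1,\tau).$$
All terms are non-negative, and at least a fraction $1-1/\ln m$ of them have $m-i+1\ge m/\ln m$. Applying Lemma 6(a) to these terms completes the proof. □

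### E Proof of Theorem 4

Rescaling the inputs and the weights inversely leaves the problem unchanged, so we take $\rho=1$.

**Upper bound.** Predicting 0 gives regret at most $T$. Eq. (1) gives $B\sqrt T$, and Theorem 1 gives $O(\sqrt{mT\ln(2+m)})$. It remains to treat $\Lambda=\ln(1+B^2/m)$.

Only cells with $k\le0$ are visited, so we discard the others. Run NN-PA-B with $\nu=0$ and $v_{1,(j,k)}=(1+|k|)^{-2}$. Since $z_{j,k}\le4$,
$$D(z,v_1)\le2m+\sum_j\sum_{k\le0}z_{j,k}\big(\ln4+2\ln(1+|k|)\big).$$
If $w_j>0$, let $-k_j$ be the largest $k\le0$ with $z_{j,k}>0$. Either $k_j=0$ or $w_j2^{1-k_j}>4$, so $k_j\le\log_2(1+w_j^2)$. The entry at $|k|=k_j+i$ is at most $4\cdot2^{-i}$, and $\ln(1+k_j+i)\le\ln(1+k_j)+i$. Row $j$ therefore contributes $O(\ln(2+\ln(1+w_j^2)))$.

The function $a\mapsto\ln(2+\ln(1+a))$ is increasing and concave, and $\sum_jw_j^2\le B^2$. Hence $D(z,v_1)\le A$ for a known $A=O(m\ln(2+\Lambda))$. If $T\ge2A$, Lemma 4 with $C=\sqrt{A/(2T)}$ gives regret $O(\sqrt{AT})$. Otherwise, predicting 0 does.

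**A first lower bound.** With targets $y_t=(1+\sigma_t)/2$ as above, we have $|p-y_t|=\frac12-\sigma_t(p-\frac12)$ for $p\in[0,1]$. If the competitor's predictions lie in $[0,1]$, every algorithm thus satisfies
$$\mathbb E\,\mathrm{Reg}(w)\ge\mathbb E\sum_t\sigma_t\,w\cdot x_t. \tag{13}$$
Let $k=\min(m,T,\lceil B^2\rceil)$ and $\beta=\min(1,B/\sqrt k)$. Present each of the first $k$ basis vectors $\lfloor T/k\rfloor$ times. Set $w_j=\beta$ if the signs of the corresponding rounds have positive sum, and $w_j=0$ otherwise. Since $\mathbb E|W_\tau|=\Omega(\sqrt\tau)$, Eq. (13) gives
$$V(B)=\Omega(\beta\sqrt{kT})=\Omega\big(\min\{T,\ B\sqrt T,\ \sqrt{mT}\}\big).$$
This proves the theorem when $\Lambda<8$ or $T<m$. The same construction, with $\beta=1$ and the $\max(n,d)$ entries of one row or column as coordinates, gives the lower bound $\Omega(\sqrt{(n+d)T})$ mentioned after Theorem 2.

**The remaining case.** Suppose $\Lambda\ge8$ and $T\ge m$. Let $S=\lfloor\Lambda/4\rfloor$, $G=\lfloor m/(2S)\rfloor$ and $\tau=\lfloor T/(GS)\rfloor$. Then $m/4\le GS\le m/2$ and $\tau\ge T/(2GS)$.

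Run the construction of Section D.2 successively on $G$ disjoint groups of $k=2S$ features, with $\gamma=1/4$. Multiply the competitor by $3/4$, so that its predictions lie in $[0,1]$ by Eq. (12). We have $\|x_t\|^2\le2S$ and $\|w\|^2\le G\,16^S$. The product of these bounds is at most
$$m2^\Lambda\le m(e^\Lambda-1)\le B^2,$$
so the norm constraints hold after rescaling.

Consider stage $i$ of a group, and write $M_i=M(2S-i+1,\tau)$. For $l>i$, symmetry gives $\mathbb EZ_{i,j_l}\ge\mathbb E\min_{j\in J_i}Z_{i,j}=-M_i$. By Eq. (12), the stage contributes to Eq. (13)
$$\frac34\sum_{l=i}^S4^{\,i-l}\,\mathbb EZ_{i,j_l}\ge\frac34\Big(1-\frac13\Big)M_i\ge\frac12M(S+1,\tau).$$
Summing over the $GS$ stages and applying Lemma 6(b) gives $V(B)=\Omega(\min\{T,\sqrt{mT\ln(S+1)}\})$. Since $\ln(S+1)=\Theta(\ln(2+\Lambda))$, the theorem follows. □

### F Proof of Proposition 1

**(a)** Let the $y_t$ be independent fair bits, and let $\alpha_t=\sum_{i<t}\gamma^iy_i$ with $\gamma\in(0,1)$. Take $x_t=\gamma^{-t}(1,\alpha_t)$ and $w=(\alpha_{T+1},-1)$, or move the minus sign from $w$ to $x_t$. In both cases $|w\cdot x_t-y_t|\le\gamma/(1-\gamma)$. Every algorithm has expected loss at least $T/2$, because $y_t$ is independent of $x_t$ and of the past. Let $\gamma\to0$.

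**(b)** Present $(x_t,y_t)=(1,1)$ as long as $w_t=0$. If this lasts for all $T$ rounds, then $\mathrm{Reg}(1)=T$. Otherwise, on the first round with $w_t>0$, present $(T/w_t,0)$, and present $(0,0)$ afterwards. Then $\mathrm{Reg}(0)=T$. □
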